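# A limit law for the nondominated points missed by the augmented weighted Tchebycheff method on matroid problems with Gaussian costs

Claude

*Autonomous unpublished manuscript*

*Keywords:* Augmented weighted Tchebycheff norm; Multicriteria combinatorial optimization; Matroids; Average-case analysis

**Abstract**

The augmented weighted Tchebycheff method is usually run with a preset parameter $\rho>0$, which makes some nondominated points unreachable. In experiments of Dächert, Gorski and Klamroth, the share of missed points was roughly proportional to $\rho$ and hardly depended on the problem size.

We prove a limit law of this kind for any fixed number $k$ of objectives with independent standard normal coefficients. The feasible solutions are the bases of any matroid that has polynomially many elements in its rank and two bases differing in a constant fraction of their elements. As the rank grows, the expected number of unreachable points, divided by the expected number of nondominated points, tends to an explicit limit that does not depend on the matroid. For equal weights and a variable reference point, the limit is $\frac\pi2k^2(k-1)\rho+O(\rho^2)$. We also determine it for variable weights and the ideal point. For two objectives, the law for fixed weights extends to all binary feasible sets of large Gaussian width if the nondominated set is measured by its Hamming length instead of its cardinality.

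## 1. Introduction

Tchebycheff scalarizations are popular in discrete multicriteria optimization because they can reach unsupported nondominated points. To exclude points that are only weakly nondominated, Steuer and Choo [21] added an $l_1$-term with a factor $\rho>0$. This term bounds the trade-offs of the generated points, and nondominated points with larger trade-offs are lost.

For integer-valued bicriteria problems, Dächert et al. [10] determined the largest $\rho$ that guarantees that nothing is lost. It is about the reciprocal of the sum of the side lengths of the search box, and so it is small when the objectives have large ranges.

Their experiments with preset parameters show a regularity that this bound does not explain. On random knapsack problems, $\rho=10^{-2}$ lost between 6.2% and 7.7% of the nondominated points, and $\rho=10^{-3}$ lost between 0.51% and 0.66%. These shares stayed stable while the average number of nondominated points grew from 46 to 342 [10, Table 3].

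This paper shows that, for Gaussian costs and a large class of feasible sets, the share of unreachable points has a limit. The limit is given by an integral in which the feasible set does not appear.

### 1.1. Terminology and definitions

Fix $k\ge2$ and put $m=k-1$. We consider

$$\min\ Cx\quad\text{s.t.}\quad x\in X\subseteq\{0,1\}^n,\tag{1}$$

where the $k\times n$ matrix $C$ has independent standard normal entries. The outcome set is $Z=CX$, and $z^I$ is its ideal point. We write $|\cdot|$ for the Euclidean norm, $\mathbb S$ for the unit sphere of $\mathbb R^k$, and $\mathbf 1$ for the all-ones vector.

Let $A$ be an invertible $k\times k$ matrix with rows $a_1,\dots,a_k$, and let $b_1,\dots,b_k$ be the columns of $A^{-1}$. A solution $x$ is *$A$-efficient*, and $Cx$ is *$A$-nondominated*, if no other $y\in X$ satisfies $ACy\le ACx$. Almost surely, distinct solutions differ in every component of $ACx$. Let $N_A$ be the number of $A$-nondominated points. Then $N=N_I$ is the usual number of nondominated points. Define

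$$\vartheta_A(\lambda)=|\det A|\prod_{l=1}^k\max\{b_l\cdot\lambda,0\}.\tag{2}$$

For weights $w\ge0$ with $\sum_iw_i=1$ and a reference point $s\le z^I$, the *augmented weighted Tchebycheff problem* is

$$\min_{z\in Z}\ \max_i w_i(z_i-s_i)+\rho\sum_j(z_j-s_j).\tag{3}$$

Its objective is the largest component of $A(w)(z-s)$, where $A(w)=\operatorname{diag}(w)+\rho\mathbf 1\mathbf 1^\top$.

Let $r=\max_{x\in X}\sum_ix_i$. The *Gaussian width* of $X$ is $\omega=\mathbb E\max_{x\in X}g\cdot x$ for a standard normal vector $g$. If some $q$ coordinates can be prescribed arbitrarily within $X$, then $\omega\ge q/\sqrt{2\pi}$, since they can be chosen according to the signs of $g$.

We use Gaussian concentration [7]: an $a$-Lipschitz function of $g$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2a^2)}$. The function $\min_xg\cdot x$ is $\sqrt r$-Lipschitz.

Except in Section 3.2, we make the following assumption for a fixed $\alpha>0$.

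**(M)** *$X$ consists of the bases of a matroid of rank $r$ on $n\le r^{1/\alpha}$ elements, and two bases satisfy $d(x,y)\ge\alpha r$, where $d(x,y)=|x\setminus y|=r-x\cdot y$.*

For example, (M) covers:

- the spanning trees of every connected simple graph of minimum degree at least three;
- the choice of $r\le n/2$ out of polynomially many items;
- the choice of one item from each of $r$ classes, each with at least two and at most polynomially many items. With classes of size two, this is the unconstrained binary problem.

In the first case, at least half of the vertices meet an edge outside a given spanning tree, so $\alpha=1/4$ is admissible.

For two bases $x,y$, the coordinates in $x\setminus y$ can be prescribed arbitrarily. Hence (M) gives

$$\alpha r/\sqrt{2\pi}\le\omega\le r\sqrt{2\ln n},\qquad \alpha r\ln2\le\ln|X|\le r\ln n.$$

We put $L=\ln\omega$, so that $\ln n=O(L)$. Limits refer to $r\to\infty$, and $r$ is assumed to be large. Constants, including those denoted by $c>0$, may depend on $k$, $\alpha$ and $A$. A quantity is *negligible* if it is $O(L^{-j})$ for every $j$. The $L^\nu$-norm of a random variable is denoted by $\|\cdot\|_\nu$.

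### 1.2. Literature review

The connection between $\rho$ and trade-offs is discussed by Kaliszewski [14], and the effect of combining objectives linearly by Dempe et al. [11]. Losses caused by preset parameters were reported by Ralphs et al. [19] and in [10].

For independent outcomes, the number of nondominated points is a classical subject [3]. For linear objectives with bounded random coefficients of bounded density, Beier et al. [5] proved $\mathbb EN=O(n^2)$ for two criteria. Moitra and O'Donnell [16] and Brunsch and Röglin [9] obtained $O(n^{2(k-1)})$, and lower bounds are given in [8]. Such bounds do not determine the ratio of two counts, which is needed here. Counting through $\varepsilon$-constraint problems, as we do, goes back to this line of work.

Dyer and Frieze [12] used logarithmically many items of small reduced cost to construct nearly optimal knapsack solutions. Local Poisson statistics of objective values were conjectured by Bauke and Mertens [4] and proved for number partitioning by Borgs et al. [6]. A Poisson process with exponential intensity suggests the density (2), although our proof does not pass through a Poisson limit.

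Our matroid tools are two theorems of Anari et al. [1,2]. We also adapt the integration by parts behind the Ghirlanda–Guerra identities [13] and the idea of the sampling lemma of Karger et al. [15].

### 1.3. Goals and outline

Our main result, Theorem 2.10, implies under (M) that for every fixed invertible $A$,

$$\frac{\mathbb EN_A}{\mathbb EN}\longrightarrow\frac{\int_{\mathbb S}\vartheta_A}{\int_{\mathbb S}\vartheta_I}.$$

It also describes where the $A$-nondominated points lie.

The proof, in Section 2, has two parts. A change of measure expresses $\mathbb EN_A$ through the distances between an $\varepsilon$-constraint optimum and its neighbors in the outcome space. We then show that these distances are asymptotically equal to one number, whose distribution does not depend on $A$.

Section 3 derives the share of points missed by (3), both for fixed weights and for the ideal point as a fixed reference point. It also treats two objectives on feasible sets that need not be matroids. Section 4 concludes.

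## 2. The number of $A$-nondominated points

Throughout this section, $A$ is fixed and $\Lambda=\{\lambda\in\mathbb S:b_l\cdot\lambda\ge0\text{ for all }l\}$.

### 2.1. Shape of the outcome set

For $j=1,2$, let $G_j$ be the event that $|\min_x\lambda\cdot Cx+\omega|\le j\omega^{2/3}$ for all $\lambda\in\mathbb S$.

**Lemma 2.1.** *We have $\mathbb P(G_1^c)\le\exp(-\omega^{1/4})$. On $G_2$ the following hold.*

*(a) If $z\in\operatorname{conv}Z$, $\lambda\in\mathbb S$ and $\lambda\cdot z\le-\omega+t$ with $t\ge\omega^{2/3}$, then $|z+\omega\lambda|=O(\sqrt{\omega t})$.*

*(b) Every $A$-nondominated point is within $O(\omega^{11/12})$ of $-\omega\Lambda$.*

**Proof.** Apply Gaussian concentration on a $1/\omega$-net of $\mathbb S$. This suffices because the Lipschitz constant of $\lambda\mapsto\min_x\lambda\cdot Cx$ is the maximum of its absolute value on $\mathbb S$. For (a), expand $|z+\omega\lambda|^2$ and use $|z|\le\omega+2\omega^{2/3}$.

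By (a), every point of $\omega\mathbb S$ is within $O(\omega^{5/6})$ of an outcome. Let $z$ be $A$-nondominated, and put $z'=z-K\omega^{5/6}\sum_lb_l$ for a large constant $K$. Then no point $v$ of $\omega\mathbb S$, and hence no point of the ball it bounds, satisfies $Av\le Az'$. Separation gives $\lambda\in\Lambda$ with $\lambda\cdot z'\le-\omega$. Now (a) yields (b). □

### 2.2. Reduction to $\varepsilon$-constraint problems

For $u\in\mathbb R^m$, let $x(u)$ be the optimal solution, if there is one, of

$$\min\ a_k\cdot Cx\quad\text{s.t.}\quad a_l\cdot Cx\le u_l\ \ (l\le m),\quad x\in X.\tag{4}$$

Let $U(x)$ be the set of slack vectors $s\in\mathbb R_+^m$ for which $x$ solves (4) with $u_l=a_l\cdot Cx+s_l$. Put $T=L^{0.82}$ and, for $l\le m$,

$$\pi_l(x)=\max\{-b_l\cdot Cx,\ \omega L^{-k-1}\},\qquad Q(x)=\prod_{l\le m}[0,T/\pi_l(x)].$$

We call $x$ *inner* if $\pi_l(x)=-b_l\cdot Cx$ for all $l\le m$.

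For $\eta\in\mathbb R_+^m$, write $b(\eta)=\sum_{l\le m}\eta_lb_l$. Replacing $C$ by $C+b(\eta)x^\top$ lowers $a_l\cdot C(y-x)$ by $\eta_ld(x,y)$ for $l\le m$ and leaves it unchanged for $l=k$. Define

$$P(x)=\{\eta\in Q(x):x\text{ is $A$-efficient for }C+b(\eta)x^\top\},\qquad M(x)=\operatorname{vol}P(x)\prod_{l\le m}\pi_l(x).$$

If $M(x)>0$, then $x$ is $A$-efficient for $C$. For a function $f$ on $\mathbb R^k$, put $f_x=f(-Cx/\omega)$, and let $N_A(f)$ be the sum of $f_x$ over the $A$-efficient solutions.

**Lemma 2.2.** *For every bounded Lipschitz function $f\ge0$,*

$$\mathbb E\sum_{x\text{ inner}}M(x)(f_x-o(1))\ \le\ \mathbb EN_A(f)\ \le\ \mathbb E\sum_xM(x)(f_x+o(1)).$$

*Moreover, $\mathbb E[N_A;G_2^c]\le2\,\mathbb E[\sum_xM(x);G_1^c]$.*

**Proof.** Write $\mathbb EM(x)$ as an integral over $C$ and $\eta$, and substitute $C'=C+b(\eta)x^\top$. The result is $\mathbb E[\Psi;\ x\text{ is $A$-efficient for }C']$, where $C'$ is standard normal and

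$$\Psi=\int_{\mathbb R_+^m}\Big(\prod_{l\le m}\pi_l\,1_{\{\pi_l\eta_l\le T\}}\Big)\exp\Big(b(\eta)\cdot C'x-\frac r2|b(\eta)|^2\Big)\,d\eta .$$

Here $\pi_l$ is computed from $C'-b(\eta)x^\top$. Let $\pi_l'$ be its value for $C'$.

Only vectors with $|\eta|\le L^{O(1)}/\omega$ contribute. For these, $r|b(\eta)|^2=o(1)$, and the substitution moves every outcome by at most $L^{O(1)}$. Hence $|\pi_l-\pi_l'|\le L^{O(1)}$ and $\pi_l=(1+o(1))\pi'_l$.

Since $b(\eta)\cdot C'x\ge-\sum_l\pi_l'\eta_l$ and $T\to\infty$, we obtain $\Psi\ge1-o(1)$. If the integral is restricted to those $\eta$ for which $x$ is inner for $C$, then $b(\eta)\cdot C'x=-\sum_l\pi_l'\eta_l+o(1)$. The restricted integral is therefore at most $1+o(1)$.

These estimates are uniform in $x$ and $C'$. The substitution changes $f_x$ by $o(1)$, and $C'\notin G_2$ implies $C\notin G_1$. Summation over $x$ proves all claims. □

We next compare $P(x)$ with $U(x)$. A solution $y$ is a *neighbor* of $x$ if

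$$a_k\cdot C(y-x)<0,\qquad \pi_l(x)\,a_l\cdot C(y-x)\le T\big(d(x,y)+L^{1.01}\big)\quad(l\le m).\tag{5}$$

Let $d^-(x)$ and $d^+(x)$ be the smallest and largest value of $d(x,y)$ over the neighbors. We call $x$ *tame* if it has a neighbor and $d^+(x)\le L^{1.01}$.

**Lemma 2.3.** *We have $P(x)\subseteq U(x)$. If $x$ is tame, then*

$$d^-(x)P(x)\subseteq U(x),\qquad U(x)\cap d^+(x)Q(x)\subseteq d^+(x)P(x).$$

**Proof.** Consider the solutions $y$ with $a_k\cdot C(y-x)<0$, and put $\Delta_y=(a_l\cdot C(y-x))_{l\le m}$. A vector $s\ge0$ lies in $U(x)$ exactly if no such $y$ has $\Delta_y\le s$. A vector $\eta\in Q(x)$ lies in $P(x)$ exactly if no such $y$ has $\Delta_y\le d(x,y)\eta$. The first claim follows from $d(x,y)\ge1$.

Let $x$ be tame and $\eta\in Q(x)$. If $\Delta_y\le d^-(x)\eta$, then $y$ is a neighbor, so $\Delta_y\le d(x,y)\eta$. If $\Delta_y\le d(x,y)\eta$, then $y$ is again a neighbor, so $\Delta_y\le d^+(x)\eta$. These implications give the two inclusions. □

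### 2.3. Nearly optimal bases

Let $\mu(x)\propto e^{\theta\cdot x}$ be a distribution on the bases of any matroid of rank $r$ on $n$ elements. We use two known facts.

- The polynomial $\sum_x\mu(x)\prod_it_i^{x_i}$ is log-concave on the positive orthant [2].
- Let $x^-$ arise from $x\sim\mu$ by deleting a uniformly chosen element. Then $\operatorname{Var}F(x)\le r\,\mathbb E\operatorname{Var}(F(x)\mid x^-)$ for every function $F$. This is the spectral gap bound $1/r$ for the basis exchange walk [1].

Write $\operatorname{Ent}(\mu)$ for the entropy and $\bar x$ for the mean of $\mu$. For independent $x,y\sim\mu$, put

$$D=\mathbb E\,d(x,y)=r-|\bar x|^2=\sum_i\bar x_i(1-\bar x_i)=\mathbb E|x-\bar x|^2 .$$

**Lemma 2.4.** *The following hold.*

*(a) $\operatorname{Var}(a\cdot x)\le|a|^2$ for all $a$, and $\operatorname{Ent}(\mu)\ge D/2$.*

*(b) $\operatorname{Var}(a\cdot x)\le4D$ for $a\in[0,1]^n$.*

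*(c) $\mathbb P(|d(x,y)-D|\ge t)\le8\exp(-c\min\{t^2/D,t\})$ for $t>0$.*

*(d) $\operatorname{Var}(\ln\mu(x))\le r(2+\ln n)^2$.*

**Proof.** Comparing the logarithm of the polynomial with its tangent at $\mathbf 1$ gives

$$\mathbb Ee^{a\cdot x}\le\exp\sum_i\bar x_i(e^{a_i}-1).\tag{6}$$

Expansion at $a=0$ yields $\operatorname{Var}(a\cdot x)\le\sum_i\bar x_ia_i^2\le|a|^2$. As this holds for every $\theta$, integration gives $\mathbb Ee^{a\cdot(x-\bar x)}\le e^{|a|^2/2}$. Taking $a=y-\bar x$ shows that $\mu(y)\le e^{-|y-\bar x|^2/2}$, which proves (a).

Let $a\in[0,1]^n$. Split $a\cdot(x-\bar x)$ into the part with $\bar x_i\le1/2$ and the remaining part. Apply (6) to the first, and apply (6) for the dual matroid, whose bases are $\mathbf 1-x$, to the second. Since $\sum_i\min\{\bar x_i,1-\bar x_i\}\le2D$, the two variances add up to at most $2D$. This proves (b).

Each part also has moment generating function at most $e^{2D\tau^2}$ for $|\tau|\le1$. Chernoff's bound, applied to both terms of $D-d(x,y)=y\cdot(x-\bar x)+\bar x\cdot(y-\bar x)$, gives (c).

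Given $x^-$, the conditional distribution $q$ of $x$ has at most $n$ atoms. Thus $-\ln q(x)>\ln n+t$ has probability at most $e^{-t}$, and the conditional variance of $\ln\mu(x)$ is at most $(2+\ln n)^2$. This proves (d). □

We return to (M). Let $g$ be standard normal and let $x^0$ minimize $g\cdot x$. An *exchange* is a pair $i\notin x^0$, $j\in x^0$ such that $x^0+e_i-e_j$ is a basis. Its *cost* is $g_i-g_j>0$. Let $E_t$ be the set of elements that occur in an exchange of cost at most $t$.

**Lemma 2.5.** *For every fixed integer $\nu\ge1$, all $0<t\le1/L$ and all $s\ge4\nu$,*

$$\mathbb P(|E_t|\ge s)=O\big((\omega t\sqrt L/s)^\nu\big).$$

**Proof.** It suffices to bound the $\nu$-th factorial moments of $|E_t\cap x^0|$ and $|E_t\setminus x^0|$ by $O((rt\sqrt L)^\nu)$. For a sum of independent indicators, this moment is at most the $\nu$-th power of the mean. Recall that a basis is optimal exactly if no single exchange improves it. Put $R=2+\max_i|g_i|$.

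Condition on $x^0$ and the costs outside $x^0$. The $g_j$ with $j\in x^0$ are then independent normal variables conditioned on $g_j<\tau_j$, where $\tau_j$ is the smallest cost of an exchange partner. Elements without a partner can be ignored. The normal density $\varphi$ and distribution function $\Phi$ satisfy $\varphi(\tau)/\Phi(\tau)\le1+|\tau|$. Hence $j\in E_t$ has conditional probability at most $tR$. The first bound follows from $\|R\|_\nu=O(\sqrt L)$.

Now condition on $x^0$ and the costs inside $x^0$. The remaining $g_i$ are independent and conditioned on $g_i>\tau_i$, where $\tau_i$ is the largest cost of a partner. Put $\Gamma=-\ln(1-\Phi)$. Since $(\ln\Gamma)'(\tau)\le2(1+|\tau|)$, the conditional probability of $i\in E_t$ is at most

$$\Gamma(\tau_i+t)-\Gamma(\tau_i)\le\Gamma(\tau_i)(e^{2tR}-1).$$

Let $\Theta=\sum_{j\in x^0}\Gamma(g_j)+\sum_{i\notin x^0}\Gamma(\tau_i)$. Unconditionally, the $\Gamma(g_i)$ are independent exponential variables of rate one. So $x^0$ and $(\Gamma(g_j))_{j\in x^0}$ have joint density $e^{-\Theta}$. For rate $1/2$, the density would be $2^{-r}e^{-\Theta/2}$, which also integrates to one. Thus $\mathbb Ee^{\Theta/2}=2^r$ and $\|\Theta\|_{2\nu}=O(r)$. Together with $\|e^{2tR}-1\|_{2\nu}=O(t\sqrt L)$, this gives the second bound. □

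For $\beta>0$, let $\mu_\beta(x)\propto e^{-\beta g\cdot x}$. Its entropy decreases strictly from $\ln|X|$ to the logarithm of the number of optimal bases. Define $\beta(g)$ by

$$\operatorname{Ent}(\mu_{\beta(g)})=S:=mL+L^{0.8}.$$

Unless another value of $\beta$ is specified, $\mu$, $\bar x$ and $D$ now refer to $\beta=\beta(g)$. Put $\iota(x)=-\ln\mu(x)$. We call $g$ *typical* if

$$\frac{\omega}{4kL}\le\beta\le\frac{\omega}{L^{0.99}},\qquad \frac L{7\ln L}\le D\le2kL,\qquad \mu\{x:|\iota(x)-S|\le L^{0.78}\}\ge\frac34.\tag{7}$$

**Lemma 2.6.** *The vector $g$ is typical except with negligible probability. Moreover, $\|\beta(g)\|_\nu=O(\omega L^3)$ for every fixed $\nu$.*

**Proof.** Let $\beta_1<\beta_2$ be the two bounds on $\beta$ in (7).

*Step 1.* Fix $\beta\in\{\beta_1,\beta_2\}$. The derivative of $\bar x$ with respect to $g$ is $-\beta\Sigma$, where $\Sigma$ is the covariance matrix of $\mu_\beta$. Hence $\operatorname{div}\bar x=-\beta D$ and $\nabla D=2\beta\Sigma\bar x$. For a polynomial $\phi$, Gaussian integration by parts gives

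$$\mathbb E\big[\phi(D)(D+g\cdot\bar x/\beta)\big]=2\,\mathbb E\big[\phi'(D)\,\bar x^\top\Sigma\bar x\big].$$

We have $0\le g\cdot\bar x-g\cdot x^0\le\ln|X|/\beta=O(L^2)$. Therefore $(g\cdot\bar x+\omega)/\beta\to0$ in every $L^\nu$. Also, $\bar x^\top\Sigma\bar x\le4D$ by Lemma 2.4(b).

Take $\phi(D)=(D-\omega/\beta)^{2\nu-1}$. By Hölder's inequality, $v=\|D-\omega/\beta\|_{2\nu}$ satisfies $v^2=O(v+\omega/\beta)$. Thus $\omega/(2\beta)\le D\le2\omega/\beta$ except with negligible probability.

*Step 2.* If $x$ differs from $x^0$ in some element, the symmetric exchange property [17] gives an exchange $(i,j)$ containing this element such that $x-e_i+e_j$ is a basis. The probability of $x$ is $e^{-\beta(g_i-g_j)}$ times that of this basis. Consequently, for all $\beta$ and $t$,

$$\epsilon:=\sum_{i\notin E_t}\mu_\beta\{x:x_i\ne x_i^0\}\le2\sum_{\substack{\text{exchanges }(i,j)\\ g_i-g_j>t}}e^{-\beta(g_i-g_j)}.\tag{8}$$

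The coordinates outside $E_t$ have entropy at most $\epsilon\ln(en/\epsilon)$. This is $o(1)$ if $\epsilon$ is negligible.

Put $E=E_{L^{1.01}/\omega}$. By Lemma 2.5, except with negligible probability, $|E|\le L^{1.52}$ and $|E_{L^4/\omega}|\le L^5$. For this set $E$ and all $\beta\ge\beta_1$, inequality (8) then gives the negligible bound

$$\epsilon\le2L^{10}e^{-L^{0.01}/(4k)}+2n^2e^{-L^3/(4k)}.$$

Add up the entropies of the coordinates in $E$. Those with $\min\{\bar x_i,1-\bar x_i\}<L^{-2}$ contribute $o(1)$ in total. Every other one contributes at most $2\bar x_i(1-\bar x_i)(1+2\ln L)$. With Lemma 2.4(a), we obtain

$$D/2\le\operatorname{Ent}(\mu_\beta)\le6D\ln L+o(1)\qquad(\beta\ge\beta_1).\tag{9}$$

By Step 1 and (9), the entropy exceeds $S$ at $\beta_1$ and is smaller than $S$ at $\beta_2$. This proves the bounds on $\beta(g)$. The bounds on $D$ follow from (9).

*Step 3.* Let $\mu'$ be $\mu$ conditioned on agreement with $x^0$ outside $E$. The condition fails with probability at most $\epsilon$, so the chain rule gives $\operatorname{Ent}(\mu')=S+o(1)$. Moreover, $\mu'$ is a distribution of the same form on the bases of a minor with ground set $E$. By Lemma 2.4(d), the variance of $\ln\mu'(x)$ is $o(L^{1.56})$. Chebyshev's inequality proves the last condition in (7).

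*Step 4.* Suppose that $\beta(g)\ge b\ge\omega$. Apply (8) to $\mu_b$ with $t=L^2/b$. Then $\epsilon\le2n^2e^{-L^2}$, and $\operatorname{Ent}(\mu_b)\ge S$ forces $|E_t|\ge L$. Lemma 2.5 gives $\mathbb P(\beta(g)\ge b)=O((\omega L^3/b)^\nu)$ for every $\nu$. This proves the moment bound. □

The next lemma shows that the nearly optimal bases fill a small region very densely.

**Lemma 2.7.** *Fix a typical $g$. Let $H$ be a standard normal $m\times n$ matrix. Let $v$ be an independent random vector with $|v|\le1$ and density at most $L^{O(1)}$. Except with negligible probability, some $x\in X$ satisfies*

$$|\iota(x)-S|\le L^{0.78}\quad\text{and}\quad|H(x-\bar x)-v|\le1/\omega.$$

**Proof.** Let $\tilde\mu$ be the restriction of $\mu$ to the bases satisfying the first condition. Let $\kappa$ be a smooth even probability density supported in the unit ball of $\mathbb R^m$. We show that

$$W(v)=\sum_x\tilde\mu(x)\,\omega^m\kappa\big(\omega(H(x-\bar x)-v)\big)=\frac1{(2\pi)^m}\int\hat\kappa(t/\omega)\sum_x\tilde\mu(x)e^{\mathrm it\cdot(H(x-\bar x)-v)}\,dt$$

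is positive. Write $W=W_0+W_1$, where $W_0$ is the integral over $|t|\le t_0:=D^{-1/2+1/(4k)}$.

For fixed $v$,

$$\mathbb EW_0=\frac1{(2\pi)^m}\int_{|t|\le t_0}\hat\kappa(t/\omega)\cos(t\cdot v)\sum_x\tilde\mu(x)e^{-|t|^2|x-\bar x|^2/2}\,dt\ \ge\ cD^{-m/2}.$$

Indeed, the first two factors are at least $\cos1$, and $|x-\bar x|^2\le2D$ holds on a set of $\tilde\mu$-mass at least $1/4$. By Lemma 2.4(a), $W_0$ is Lipschitz in $H$ with constant $O(t_0^{m+1})=O(D^{-m/2-1/4})$. Hence $W_0\ge cD^{-m/2}/2$ except with negligible probability.

By Plancherel's identity,

$$\mathbb E\int_{\mathbb R^m} W_1^2\le\sum_{x,y}\tilde\mu(x)\tilde\mu(y)\int_{|t|>t_0}\hat\kappa(t/\omega)^2e^{-|t|^2d(x,y)}\,dt.$$

The pairs with $x=y$ contribute $O(\omega^me^{-S+L^{0.78}})$. Those with $1\le d(x,y)<D/2$ contribute $O(e^{-cD})$ by Lemma 2.4(c). The others contribute $O(e^{-t_0^2D/4})$. All three bounds are negligible. By the density bound for $v$ and Markov's inequality, $|W_1(v)|<cD^{-m/2}/2$ except with negligible probability. □

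### 2.4. Neighbors of an $\varepsilon$-constraint optimum

We parametrize the right-hand sides of (4) by directions. For $\lambda\in\mathbb S$, let $\bar x(\lambda)$ be the mean of $\mu$ for $g=C^\top\lambda$. Let $\zeta$ be uniform on $[0,L^{-2k}]^m$ and independent of $C$. Put

$$u_l(\lambda)=a_l\cdot C\bar x(\lambda)+\zeta_l\quad(l\le m),\qquad \ell_l=b_l\cdot\lambda\quad(l\le k).$$

Then $\lambda=\sum_l\ell_la_l$. Let $\Lambda'$ be the set of $\lambda\in\mathbb S$ with $\ell_l\ge L^{-k}$ for all $l$.

For given $\lambda$, let $H$ be the $m\times n$ matrix obtained by projecting the columns of $C$ onto $\lambda^\perp$, in orthonormal coordinates. It is standard normal and independent of $g$.

**Lemma 2.8.** *Almost surely, $\lambda\mapsto C\bar x(\lambda)$ is smooth. Its Jacobian $J(\lambda)\ge0$ satisfies*

$$\|J(\lambda)\|_2\le\omega^mL^{O(1)},\qquad\mathbb E[J(\lambda);G_1]=\omega^m(1+O(\omega^{-1/3})).$$

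*For every measurable $F\ge0$,*

$$\int_{u(\Lambda')}F(u)\,du=|\det A|\int_{\Lambda'}F(u(\lambda))\,\ell_k\,J(\lambda)\,d\lambda.\tag{10}$$

*On $G_1$, we have $|C\bar x(\lambda)+\omega\lambda|=O(\omega^{5/6})$ for all $\lambda$.*

**Proof.** Almost surely, no $\lambda\in\mathbb S$ makes $\lambda\cdot Cx$ constant on $k+1$ affinely independent solutions. The optimal bases therefore span an affine space of dimension at most $m$, and there are at most $2^m$ of them. Thus $\beta(C^\top\lambda)$ exists for all $\lambda$ and is smooth by the implicit function theorem.

Differentiation at constant entropy gives

$$\frac{\partial\bar x}{\partial g}=-\beta\Sigma',\qquad\Sigma'=\Sigma-\frac{\Sigma gg^\top\Sigma}{g^\top\Sigma g},\qquad0\preceq\Sigma'\preceq\Sigma,\qquad\Sigma'g=0.$$

So the derivative of $C\bar x(\lambda)$ maps $\lambda^\perp$ into itself, and

$$J=\det(\beta H\Sigma'H^\top)\le(\beta\operatorname{tr}H\Sigma H^\top)^m.$$

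Since $\operatorname{tr}\Sigma=D\le2S$, the bound on $\|J\|_2$ follows from Lemma 2.6.

Let $\mathcal B$ be the set of mean outcomes of all distributions on $X$ with entropy at least $S$. It is convex. By the Gibbs variational principle, $C\bar x(\lambda)$ is the unique minimizer of $\lambda\cdot z$ on $\mathcal B$. Hence $\int_{\mathbb S}J$ is the surface area of $\mathcal B$ [20].

Mixing an optimal basis with the uniform distribution, with weight $S/\ln|X|$ on the latter, gives entropy at least $S$. On $G_1$, this shows that $\lambda\cdot C\bar x(\lambda)\le\min_x\lambda\cdot Cx+O(L^2)$ for all $\lambda$. The last claim follows from Lemma 2.1(a). In addition, $\mathcal B$ lies between the centered balls of radii $\omega\pm2\omega^{2/3}$. Monotonicity of surface area and rotation invariance give the formula for $\mathbb E[J;G_1]$.

The Jacobian of $u(\lambda)$ is $|\det(a_1,\dots,a_m,\lambda)|J=|\det A|\ell_kJ$. Suppose that $u(\lambda)=u(\lambda')$ for distinct $\lambda,\lambda'\in\Lambda'$. The two minimizers on $\mathcal B$ differ by a multiple of $b_k$, and they coincide because $b_k\cdot\lambda$ and $b_k\cdot\lambda'$ are positive. The minimizer is then constant on the arc from $\lambda$ to $\lambda'$, so $J(\lambda)=0$. Thus $u$ is injective where $J>0$, and (10) is the area formula. □

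**Lemma 2.9.** *Fix $\lambda\in\Lambda'$. Except with negligible probability, uniformly in $\lambda$, the vector $g=C^\top\lambda$ is typical, $x=x(u(\lambda))$ exists, and the following hold.*

*(a) $|Cx+\omega\lambda|=O(\omega^{5/6})$. In particular, $x$ is inner and $\pi_l(x)=(1+o(1))\omega\ell_l$.*

*(b) $x$ is tame, and every neighbor $y$ satisfies $|d(x,y)-D|\le L^{0.95}$.*

*(c) The slack vector of $x$ in (4) lies in $d^+(x)Q(x)$.*

**Proof.** Condition on a typical $g$. Put

$$p=C\bar x+\sum_{l\le m}\zeta_l\Big(b_l-\frac{\ell_l}{\ell_k}b_k\Big),\qquad\xi_l(y)=\beta\ell_l\,a_l\cdot(Cy-p)\quad(l\le k).$$

The vector $p-C\bar x$ lies in $\lambda^\perp$ and is independent of $H$. It has length $o(1)$ and density at most $L^{O(1)}$. Problem (4) minimizes $\xi_k$ subject to $\xi_l\le0$ for $l\le m$. Moreover,

$$\sum_{l\le k}\xi_l(y)=\iota(y)-S\ge-S,\qquad|Cy-p|\le\frac{L^{O(1)}}\omega\max_l|\xi_l(y)|.\tag{11}$$

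Apply Lemma 2.7 to the two targets

$$p+\frac\tau\beta\sum_{l\le m}\Big(\frac{b_l}{\ell_l}-\frac{b_k}{\ell_k}\Big),\qquad\tau\in\{-L^{0.8},\,3L^{0.8}\},$$

taking for $v$ their difference from $C\bar x$. We obtain solutions $y^1$ and $y^2$, respectively, with

$$\xi(y^j)=(\tau,\dots,\tau,-m\tau)+O(L^{0.78}).$$

The solution $y^1$ is feasible for (4). Hence $x$ exists and $\xi_k(x)\le kL^{0.8}$. By (11), all $\xi_l(x)$ are $O(L)$ and

$$|Cx-p|\le L^{O(1)}/\omega.\tag{12}$$

On $G_1$, Lemma 2.8 now gives (a).

Given $C$, a fixed solution satisfies (12) with probability at most $L^{O(1)}\omega^{-m}$. At most $\omega^me^{-L^{0.8}}$ solutions have $\iota\le S-2L^{0.8}$. So, except with negligible probability, $\sum_l\xi_l(x)\ge-2L^{0.8}$. This implies

$$\xi_k(x)\ge-2L^{0.8},\qquad|\xi_l(x)|=O(L^{0.8})\quad(l\le k).\tag{13}$$

By (a), for every $y$ and $l\le m$,

$$\pi_l(x)\,a_l\cdot C(y-x)=(1+o(1))\frac\omega\beta\big(\xi_l(y)-\xi_l(x)\big),\qquad L^{0.99}\le\frac\omega\beta\le4kL.\tag{14}$$

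For $y=y^2$, the left side is $O(L^{1.8})$, while $TL^{1.01}=L^{1.83}$. Also $\xi_k(y^2)<\xi_k(x)$. Thus $y^2$ is a neighbor.

Let $y$ be any neighbor and put $d=d(x,y)$. By (5), (13) and (14), all $\xi_l(y)$ are at most $O(L^{0.84}+L^{-0.17}|d-D|)$. Hence (11) gives

$$\iota(x)+\iota(y)\le2S+O(L^{0.84}+L^{-0.17}|d-D|),\qquad|H(y-x)|\le L^{O(1)}d/\omega.\tag{15}$$

For a fixed pair of distinct solutions, (12) and the second part of (15) hold together with probability at most $L^{O(1)}d^m\omega^{-2m}$. To see this, use the randomness of $H$ for the latter and that of $\zeta$ for the former.

The first part of (15) depends only on $g$, and $e^{2S}=\omega^{2m}e^{2L^{0.8}}$. The probability of a pair satisfying (12), (15) and $|d-D|>L^{0.95}$ is therefore at most

$$\sum_{x,y:\ |d-D|>L^{0.95}}\mu(x)\mu(y)\,d^m\exp O\big(L^{0.84}+L^{-0.17}|d-D|\big).$$

By Lemma 2.4(c), a deviation of at least $t\ge L^{0.95}$ has $\mu\otimes\mu$-mass at most $8\exp(-cL^{-0.05}t)$. The sum is thus $O(\exp(-cL^{0.9}))$, which proves (b).

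Finally, (13) shows that the slack $s_l$ satisfies $\pi_l(x)s_l=O(L^{1.8})$. By (b) and (7), $Td^+(x)\ge L^{1.82}/(8\ln L)$. This proves (c). □

### 2.5. The limit law

**Theorem 2.10.** *Let $C$ be standard normal and assume (M), with $k$ and $\alpha$ fixed and $r\to\infty$. For every fixed invertible $A$ and every bounded continuous $f:\mathbb R^k\to\mathbb R$,*

$$\frac{\mathbb EN_A(f)}{\mathbb EN}\longrightarrow\frac{\int_{\mathbb S}f\,\vartheta_A}{\int_{\mathbb S}\vartheta_I}.\tag{16}$$

*Moreover,*

$$c\Big(\frac{\omega^2}{\ln\omega}\Big)^{k-1}\le\mathbb EN\le\frac1c\Big(\frac{\omega^2\ln\ln\omega}{\ln\omega}\Big)^{k-1}.$$

**Proof.** It suffices to treat bounded Lipschitz functions $f\ge0$. Put

$$V=\omega^m\,\mathbb E\big[J(\lambda)D^{-m};\ C^\top\lambda\text{ is typical}\big].$$

This number does not involve $A$, and by rotation invariance it does not depend on $\lambda$. By Lemma 2.8 and the Cauchy–Schwarz inequality, an event of negligible probability contributes a negligible multiple of $\omega^m$ to $\mathbb EJ$. Hence Lemmas 2.6 and 2.8 give

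$$c(\omega^2/L)^m\le V\le c^{-1}(\omega^2\ln L/L)^m.\tag{17}$$

We show that $\mathbb EN_A(f)=V(\int_{\mathbb S}f\vartheta_A+o(1))$. Comparison with $A=I$ and $f=1$ then proves both assertions.

*Upper bound.* Let $\ch(x)=d^-(x)^{-m}$ for tame $x$, and $\chi(x)=1$ otherwise. The sets $\{u:x(u)=x\}$ are disjoint translates of the sets $U(x)$, and $L^{1.01}Q(x)$ has diameter $o(1)$. Lemma 2.3 therefore yields

$$\sum_xM(x)f_x\le\int_{\mathcal U}f_{x(u)}\,\chi(x(u))\prod_{l\le m}\pi_l(x(u))\,du.\tag{18}$$

Here $\mathcal U$ consists of the feasible right-hand sides within distance one of $(a_l\cdot Cx)_{l\le m}$ for some $A$-efficient $x$.

The right side of (18) is always $O((\omega+\max_x|Cx|)^{2m})$. All moments of $\max_x|Cx|/\omega$ are bounded, so the event $G_1^c$ contributes $o(1)$ to the expectation. By Lemma 2.2, this also gives

$$\mathbb E[N_A;G_2^c]=o(1).\tag{19}$$

Let $\Omega=\{-(a_l\cdot\lambda)_{l\le m}:\lambda\in\Lambda\}$. Its volume is $|\det A|\int_\Lambda\ell_k$, and its boundary is covered by finitely many Lipschitz images of $(m-1)$-dimensional cubes. On $G_1$, Lemmas 2.1 and 2.8 place both $\mathcal U$ and $u(\Lambda')$ in a deterministic $O(\omega^{11/12})$-neighborhood $\mathcal W$ of $\omega\Omega$. We have

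$$\operatorname{vol}\mathcal W=\omega^m\big(\operatorname{vol}\Omega+O(\omega^{-1/12})\big),$$

whereas Lemma 2.8 gives

$$\mathbb E[\operatorname{vol}u(\Lambda');G_1]=\omega^m\big(\operatorname{vol}\Omega+O(L^{-k})\big).$$

On $G_1$, the integrand in (18) is $O(\omega^m)$. Thus $\mathcal U\setminus u(\Lambda')$ contributes $O(\omega^{2m}L^{-k})=o(V)$ in expectation.

On $u(\Lambda')$, apply (10). If the conclusions of Lemma 2.9 hold at $\lambda$, then $d^\pm(x)=(1+o(1))D$, and the integrand in (18) equals

$$(f(\lambda)+o(1))\,\omega^mD^{-m}\prod_{l\le m}\ell_l.\tag{20}$$

The event that they fail contributes a negligible multiple of $\omega^{2m}$, which is $o(V)$ by (17). Multiplying (20) by $|\det A|\ell_kJ$, integrating and taking expectations gives

$$\mathbb E\sum_xM(x)f_x\le V\Big(\int_{\mathbb S}f\vartheta_A+o(1)\Big).$$

*Lower bound.* By the last inclusion of Lemma 2.3, the sum of $M(x)f_x$ over the inner solutions is at least

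$$\int f_{x(u)}\,d^+(x(u))^{-m}\prod_{l\le m}\pi_l(x(u))\,du.$$

The integral extends over those $u$ for which $x=x(u)$ is inner and tame and has its slack vector in $d^+(x)Q(x)$. Whenever the conclusions of Lemma 2.9 hold, $u(\lambda)$ is of this kind and the integrand again equals (20). So (10) gives the matching lower bound in expectation. Lemma 2.2 completes the proof. □

## 3. The effect of the augmentation parameter

### 3.1. The share of reachable points

Let $N_\rho^w$ be the number of points that solve (3) for a given weight vector $w>0$ and some reference point $s\le z^I$. Let $N_\rho^{\mathrm{id}}$ be the number of points that solve (3) for $s=z^I$ and some weight vector. For $\lambda\in\mathbb S$ with $\lambda>0$, define normalized weights by $w_i(\lambda)\propto1/(1-\lambda_i)$.

**Theorem 3.1.** *Under the assumptions of Theorem 2.10, fix $\rho>0$.*

*(a) For fixed $w>0$ and $A=A(w)$,*

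$$\frac{\mathbb EN^w_\rho}{\mathbb EN}\longrightarrow F_w(\rho):=(\det A)^2\int_{\mathbb R_+^k}v_1\cdots v_k\,e^{-|A^\top v|^2/2}\,dv.$$

*As $\rho\to0$,*

$$1-F_w(\rho)=\frac\pi2(k-1)\,\rho\sum_i\frac1{w_i}+O(\rho^2).$$

*For $k=2$, we have $1-F_w(\rho)=\psi\cot\psi$, where $\psi$ is the angle between the rows of $A$.*

*(b) For the ideal point as reference point,*

$$\frac{\mathbb EN^{\mathrm{id}}_\rho}{\mathbb EN}\longrightarrow F_{\mathrm{id}}(\rho):=\frac{\int_{\lambda\in\mathbb S,\,\lambda>0}\vartheta_{A(w(\lambda))}(\lambda)\,d\lambda}{\int_{\mathbb S}\vartheta_I}.$$

*For $k=2$, we have $1-F_{\mathrm{id}}(\rho)=(3\pi-2)\rho+o(\rho)$ as $\rho\to0$.*

**Proof.** (a) Almost surely, every optimal point of (3) is $A$-nondominated. Conversely, an $A$-nondominated point $z$ is optimal for $s_i=z_i-t/w_i$ with large $t$, because all components of $A(z-s)$ are then equal. Thus $N_\rho^w=N_A$.

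By homogeneity, $\int_{\mathbb S}\vartheta_A$ is a multiple, depending only on $k$, of $\int_{\mathbb R^k}\vartheta_A(z)e^{-|z|^2/2}dz$. The substitution $z=A^\top v$ gives the formula for $F_w$, whose value at $A=I$ is one.

The formula is invariant under positive row scaling. We may therefore take $A=I+B$ with $B_{ij}=\rho/w_i$. The density $ve^{-v^2/2}$ on $\mathbb R_+$ has mean $\sqrt{\pi/2}$ and second moment $2$. Hence the first-order term is

$$2\operatorname{tr}B-\Big(2\operatorname{tr}B+\frac\pi2\sum_{i\ne j}B_{ij}\Big)=-\frac\pi2\sum_{i\ne j}B_{ij}.$$

For $k=2$,

$$\int_{\mathbb S}\vartheta_A=\int_0^\psi\frac{\sin t\,\sin(\psi-t)}{\sin\psi}\,dt=\frac{1-\psi\cot\psi}2 .$$

(b) By (19), we may work on $G_2$, where $z^I/\omega\to-\mathbf 1$. Consider the expected counting measure of the points $-z/\omega$ for reachable $z$, divided by $\mathbb EN$. Reachable points are nondominated. By (16), every subsequence therefore has a further subsequence converging weakly to a measure with a density on the positive part of $\mathbb S$. We determine this density near a point $\lambda>0$ with pairwise distinct coordinates.

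For invertible $A$ and small $\delta>0$, put $A^\pm=(I\pm\delta\mathbf 1\mathbf 1^\top)A$. For all $A'$ near $A$, the cones $\{v:A^-v\ge0\}$, $\{v:A'v\ge0\}$ and $\{v:A^+v\ge0\}$ are nested in this order. Apart from the origin, each lies in the interior of the next. Also, $\vartheta_{A^\pm}\to\vartheta_A$ uniformly on $\mathbb S$ as $\delta\to0$.

If $-z/\omega$ is near $\lambda$, the weights $w_i\propto1/(z_i-z_i^I)$ are near $w(\lambda)$. As in (a), $z$ is optimal for these weights if it is $A(w)$-nondominated. Thus all $A(w(\lambda))^+$-nondominated points in a small neighborhood are reachable.

Conversely, let $z$ be optimal for weights $w$, along a sequence with $r\to\infty$, $-z/\omega\to\lambda$ and $w\to w^0$. By Lemma 2.1(a), $-\lambda$ minimizes the largest component of $A(w^0)(v+\mathbf 1)$ over the unit ball. The optimality conditions give multipliers $\gamma\ge0$, supported on the indices that maximize $w_i^0(1-\lambda_i)$, with

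$$\lambda_i=\gamma_iw_i^0+\rho\sum_j\gamma_j\qquad(i\le k).$$

If $\gamma>0$, then $w^0=w(\lambda)$. Otherwise $\gamma_j=0$ for some $j$. Then $\lambda_j$ is the unique smallest coordinate of $\lambda$, and $\gamma_iw_i^0=\lambda_i-\lambda_j>0$ for $i\ne j$. So $w_i^0=t/(1-\lambda_i)$ for $i\ne j$, where $t$ is determined by

$$\sum_{i\ne j}\frac{\lambda_i-\lambda_j}{w_i^0}=\frac{\lambda_j}\rho.$$

There is thus at most one further limit $\tilde w$. The matrix $A(\tilde w)$ is invertible, and $\gamma_j=0$ means that $\vartheta_{A(\tilde w)}(\lambda)=0$.

By compactness, for large $r$ every reachable point in a sufficiently small neighborhood is $A(w(\lambda))^-$-nondominated or, if $\tilde w$ exists, $A(\tilde w)^-$-nondominated. Apply (16) to the lower and the upper bound, and let $\delta\to0$. The limiting density is $\vartheta_{A(w(\lambda))}(\lambda)/\int_{\mathbb S}\vartheta_I$ almost everywhere, as claimed.

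For $k=2$, put $q_i=\rho/(w_i(\lambda)+\rho)$ and $t_+=\max\{t,0\}$. Then

$$\vartheta_{A(w(\lambda))}(\lambda)=\frac{(\lambda_1-q_2\lambda_2)_+(\lambda_2-q_1\lambda_1)_+}{1-q_1q_2}.$$

The difference between $\lambda_1\lambda_2$ and this value, divided by $\rho$, is nonnegative. It is bounded by, and converges to,

$$\lambda_1^2/w_1(\lambda)+\lambda_2^2/w_2(\lambda)=3-2\lambda_1\lambda_2.$$

Integration over the quarter circle and division by $\int_{\mathbb S}\vartheta_I=1/2$ give $3\pi-2$. □

### 3.2. General feasible sets with two objectives

We now drop (M) and let $k=2$. List the $A$-efficient solutions $x^1,\dots,x^{N_A}$ by increasing $a_1\cdot Cx$, and define their *Hamming length*

$$\mathcal L_A=\sum_{i<N_A}|x^{i+1}-x^i|^2 .$$

This is the number of variable changes needed to traverse the list.

**Theorem 3.2.** *Let $k=2$, let $C$ be standard normal, and consider any sequence of sets $X\subseteq\{0,1\}^n$ with $\omega^2/r\to\infty$. If the rows of $A$ enclose a fixed angle $\psi\in(0,\pi)$, then*

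$$\mathbb E\mathcal L_A=(1-\psi\cot\psi+o(1))\,\omega^2.$$

*In particular, $\mathbb E\mathcal L_{A(w)}/\mathbb E\mathcal L_I\to F_w(\rho)$ for fixed $w>0$ and $\rho>0$.*

The condition holds for assignment and traveling salesman problems on complete graphs, where a linear number of disjoint swaps gives $\omega\ge cr$.

**Proof.** Normalize the rows of $A$, and let $g,h$ be the rows of $AC$. The pairs $(g_j,h_j)$ are independent, with standard normal components of correlation $\kappa=\cos\psi$. Write $q=N_A$ and put

$$\mathcal A(g,h)=\sum_{i<q}\big(g\cdot(x^{i+1}-x^i)\big)\big(h\cdot(x^i-x^q)\big).$$

This is the area of the set of points above the ideal point of $AZ$ that no point of $AZ$ dominates. It is continuous, and bilinear on each region where the two orders of $X$ induced by $g$ and $h$ are fixed.

For generic $g$, the derivative $\partial\mathcal A/\partial g_j$ is a difference quotient with a step independent of $h$. It is therefore continuous and piecewise linear in $h$. So the mixed weak derivatives equal the pointwise ones, and

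$$\sum_j\frac{\partial^2\mathcal A}{\partial g_j\partial h_j}=\sum_{i<q}(x^{i+1}-x^i)\cdot(x^i-x^q)=-\frac12\big(\mathcal L_A+|x^q-x^1|^2\big).$$

The joint density $p$ of $(g,h)$ satisfies $\partial_\kappa p=\sum_j\partial_{g_j}\partial_{h_j}p$, cf. Price [18]. Two integrations by parts and $|x^q-x^1|^2\le2r$ yield

$$\mathbb E\mathcal L_A=-2\frac{d}{d\kappa}\mathbb E\mathcal A+O(r).\tag{21}$$

Since $\omega^2/r\to\infty$, concentration on finite nets shows that $\min_x\lambda\cdot Cx/\omega\to-1$ in probability, uniformly in $\lambda$. As in Lemma 2.1(a), $Z/\omega$ lies within $o(1)$ of the unit disk and comes within $o(1)$ of every point of the unit circle.

The area between a circular arc of angle $\psi$ and its two end tangents is $\tan(\psi/2)-\psi/2$, and $A$ multiplies areas by $\sin\psi$. Also $\mathcal A\le4\max_x|Cx|^2$, so $\mathcal A/\omega^2$ is bounded in $L^2$. Hence

$$\mathbb E\mathcal A/\omega^2\longrightarrow1-\cos\psi-\frac\psi2\sin\psi.$$

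The derivative of this limit with respect to $\kappa$ is $-(1-\psi\cot\psi)/2$. By (21), the integrals of $\mathbb E\mathcal L_A/\omega^2$ over compact intervals of $\kappa$ converge to those of $1-\psi\cot\psi$.

Finally, turn the rows of $A$ symmetrically towards each other. The new list of efficient solutions is a subsequence of the old one, so the Hamming length cannot increase. Thus $\mathbb E\mathcal L_A$ is monotone in $\kappa$. As the limit function is continuous, convergence of the integrals implies pointwise convergence. □

### 3.3. Parameter choice in practice

In the setting of Theorem 3.1(a), equal weights minimize the first-order loss, which is then $\frac\pi2k^2(k-1)\rho$. Table 1 lists the coefficient. A small limiting loss $\varepsilon$ corresponds to

$$\rho\approx\frac{2\varepsilon}{\pi k^2(k-1)}.$$

This value involves neither the size of the instance nor the ranges of the objectives, but it decreases cubically with the number of criteria.

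**Table 1.** First-order coefficient of the limiting share of missed points, for equal weights and a variable reference point.

| $k$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\lim_{\rho\to0}(1-F_w(\rho))/\rho$ | $2\pi\approx6.3$ | $9\pi\approx28$ | $24\pi\approx75$ | $50\pi\approx157$ |

For two criteria and equal weights, the exact limit is 6.0% at $\rho=10^{-2}$ and 0.63% at $\rho=10^{-3}$. With the ideal point and variable weights, the first-order coefficient is $3\pi-2\approx7.4$.

The losses measured in [10] for these two parameters lie between $5.1\rho$ and $7.7\rho$. Those experiments use uniform integer coefficients, a knapsack constraint and a particular sequence of weights, so our theorems do not cover them. The agreement suggests that the law holds more widely than we have proved.

## 4. Conclusion

For Gaussian objectives on matroids satisfying (M), we determined the limiting share of nondominated points that a preset augmentation parameter makes unreachable. The result holds for every fixed number of criteria and does not depend on the matroid. Since Theorem 2.10 allows any invertible matrix, it also covers a different augmentation parameter for each objective, a variant proposed in [10]. For two criteria and fixed weights, the same limit governs the Hamming length on all binary feasible sets with $\omega^2/r\to\infty$.

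Our results concern ratios of expectations. Convergence of the share on individual instances remains open. So do the extension to other cost distributions and the law for the number of points in assignment and knapsack problems.
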